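# A Random-Order Analysis of Stochastic Mixing for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mixing trains an imitation learner by gradually shifting control from an expert to a mixture of classifiers. The main theorem of Ross and Bagnell (2010) bounds the regret of one such algorithm, SMILe, by expanding the cost of each iteration in higher-order policy disadvantages. We show that the theorem follows from a single telescoping sum with one term per time step. The steps are handed over from the expert to the learner in a random order, determined by the classifier each step uses. A term has the desired expectation up to an error that arises when the classifier makes a mistake and a later step uses the same classifier, and these two events are independent. The argument gives explicit constants and applies to arbitrary mixing weights. We also show that equal weights achieve the same guarantee in $2T^2$ iterations for horizon $T$, and that this order cannot be improved.

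## 1 INTRODUCTION

In imitation learning, a controller is trained to reproduce the decisions of an expert. Because its own decisions determine the states it later encounters, accuracy on the expert's demonstrations can be misleading: an error rate of $\epsilon$ may cost on the order of $T^2\epsilon$ over $T$ steps (Ross 2010). The *Stochastic Mixing Iterative Learning* (SMILe) algorithm of Ross and Bagnell addresses this by training a sequence of classifiers, each on the states visited by a mixture of its predecessors and the expert. Their main result (Ross 2010, Theorem 4.1) bounds its excess cost over the expert by $O(T(\tilde{\mathbb A}_1+\tilde\epsilon)+1)$. Here $\tilde\epsilon$ is the average classification error, and $\tilde{\mathbb A}_1$ is the average cost of using a new classifier instead of the expert at one step.

Their analysis follows Conservative Policy Iteration (Kakade 2002) and SEARN (Daumé 2009). One lemma expands the cost of an update according to how many times the new policy is executed, and another pays for removing the expert from the final mixture. At SMILe's parameters the first-order expansion leaves a remainder of order $T\sqrt{\ln T}$. The expansion must therefore be carried to second order, and a second-order disadvantage must be bounded in turn.

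The shortest alternative we know, which we have not seen written out for SMILe, is to adapt the policy improvement bound of Achiam (2017, Corollary 1) to a finite horizon. This requires a performance difference identity, a bound on the drift of the state distribution, a sum over iterations, and again a lemma for removing the expert. The short analyses of DAgger (Ross 2011) and AggreVaTe (Ross 2014) concern different algorithms and rely on a no-regret learner.

We instead compare the expert directly with the final policy. Each time step draws in advance the classifier it will use, and we replace the expert one step at a time, starting with the steps that drew the earliest classifiers. When a step using classifier $i$ has its turn, the other steps are, except for ties, running the very mixture on which classifier $i$ was trained. A union bound handles the ties.

The ingredients are classical. Replacing a policy one step at a time is a standard proof of the performance difference identity (Kakade 2002; Ross 2014, Lemma 4.3). Summing marginal contributions in a random order is the idea behind the Shapley value (Shapley 1953), and its connection with independent mixing is due to Owen (1972). Our contribution is to use them to analyze all of SMILe at once.

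After fixing notation, we recall how two deterministic orders of replacement give the known bounds for supervised and forward training. We then prove the SMILe guarantee with a random order and determine how many iterations it requires.

## 2 PRELIMINARIES

We work in the setting of Ross (2010). The horizon is $T\ge2$, immediate costs lie in $[0,1]$, and the expert $\pi^*$ is deterministic. A non-stationary policy $\mu=(\mu_1,\dots,\mu_T)$ executes $\mu_t$ at step $t$, and a stationary policy is identified with a constant sequence. We write $J(\mu)\in[0,T]$ for the expected total cost and $d^t_\mu$ for the state distribution at step $t$, which depends only on $\mu_1,\dots,\mu_{t-1}$. Let $d_\mu=\frac1T\sum_t d^t_\mu$, and let $e_h(s)$ be the probability that policy $h$ disagrees with $\pi^*$ in state $s$. A mixture of policies draws its component afresh at every step.

We use two elementary facts.

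**Averaging.** *If $\mu_1,\dots,\mu_T$ are drawn independently, then $\mathbb E J(\mu)=J(\mathbb E\mu_1,\dots,\mathbb E\mu_T)$, and likewise for $d^t_\mu$.* This says only that a mixture may draw its components before the execution starts.

**One Change.** *If $\mu_t=\pi^*$, replacing it by $h$ changes $J(\mu)$ by at most $T\,\mathbb E_{s\sim d^t_\mu}[e_h(s)]$ in absolute value.* Indeed, the two executions can be run identically unless $h$ disagrees with the expert at step $t$, and both total costs lie in $[0,T]$.

### 2.1 THE STOCHASTIC MIXING APPROACH TO IMITATION

Fix positive weights $w_1,\dots,w_N$ with sum at most 1, and let $p=1-\sum_{i=1}^N w_i$. SMILe is Algorithm 2.1 with $w_i=\alpha(1-\alpha)^{i-1}$, so that $p=(1-\alpha)^N$. Our $h_i$ is written $\hat\pi^{*i}$ in Ross (2010).

> Set $\pi^0=\pi^*$.
>
> **for** $i=1$ **to** $N$: train $h_i$ to imitate $\pi^*$ on $d_{\pi^{i-1}}$, and set $\pi^i=\pi^{i-1}+w_i(h_i-\pi^*)$.
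>
> **Return** $\tilde\pi^N=\frac1{1-p}\sum_{i=1}^N w_ih_i$.

Algorithm 2.1: Stochastic mixing with general weights.

We make no assumption on how the $h_i$ are trained, and treat them as fixed. Let $J^\pi(h,t)$ be the expected total cost of executing $h$ at step $t$ and $\pi$ elsewhere. The disadvantage and error of $h_i$ at step $t$ are

$$A_{i,t}=J^{\pi^{i-1}}(h_i,t)-J^{\pi^{i-1}}(\pi^*,t),\qquad \epsilon_{i,t}=\mathbb E_{s\sim d^t_{\pi^{i-1}}}[e_{h_i}(s)].$$

Let $A_i$ and $\epsilon_i$ be their averages over $t=1,\dots,T$. Thus $A_i$ is the quantity $\mathbb A_1(\pi^{i-1},\hat\pi^{*i}|\pi^*)$ of Ross (2010), whose guarantee is stated in terms of

$$\tilde{\mathbb A}_1=\frac1{1-p}\sum_{i=1}^N w_iA_i,\qquad \tilde\epsilon=\frac1{1-p}\sum_{i=1}^N w_i\epsilon_i .$$

## 3 HANDOVER IN A FIXED ORDER

To compare a policy $\nu$ with the expert, start with $\pi^*$ at every step and *hand over* the steps one at a time, replacing $\pi^*$ by $\nu_t$ at step $t$. Let $D_t$ be the change in $J$ when step $t$ is handed over. For any order,

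$$J(\nu)-J(\pi^*)=\sum_{t=1}^T D_t. \tag{1}$$

Two orders give familiar arguments. If we go from the last step to the first, each step is reached under the expert's state distribution when its turn comes. For a classifier $\hat\pi$ with error $\epsilon$ on $d_{\pi^*}$, One Change then gives $J(\hat\pi)\le J(\pi^*)+T^2\epsilon$ (Ross 2010, Theorem 2.1). If we go from first to last, the $D_t$ are by definition the policy disadvantages of forward training, and the partial sums give its guarantee (Ross 2010, Theorem 3.1).

In both cases the order places each classifier in the conditions under which it was trained. The next section does the same for SMILe.

## 4 HANDOVER IN A RANDOM ORDER

In Algorithm 2.1, $h_i$ is trained while the earlier classifiers control a random set of steps and the expert controls the rest. This suggests assigning classifiers to steps at random and handing over the steps in order of training. We obtain the following bound.

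**Theorem 4.1.** *For any weights and classifiers,*

$$\Big|J(\tilde\pi^N)-J(\pi^*)-T\sum_{i=1}^N w_iA_i\Big|\;\le\;2T^3\sum_{i=1}^N w_i^2\epsilon_i+pT^2 .$$

*Proof.* Put $w_{N+1}=p$ and $h_{N+1}=\tilde\pi^N$, so that $\sum_{i=1}^{N+1}w_ih_i=\tilde\pi^N$. Give each step $t$ an independent label $L_t$, equal to $i$ with probability $w_i$. Hand step $t$ over to $h_{L_t}$, proceeding in increasing order of label and taking later steps first among equal labels. By (1) and Averaging,

$$J(\tilde\pi^N)-J(\pi^*)=\sum_{t=1}^T\mathbb E D_t .$$

Fix $t$ and condition on $L_t=i\le N$. Let $D'_t$ be the change that handing over step $t$ would cause if only the steps with labels below $i$ had been handed over. In that configuration the other steps hold independent policies with mean $\pi^*+\sum_{j<i}w_j(h_j-\pi^*)=\pi^{i-1}$. By Averaging, $D'_t$ has mean $A_{i,t}$.

The configurations defining $D_t$ and $D'_t$ differ only at steps *after* $t$ with label $i$. Hence $D_t=D'_t$ outside the event $B$ that such a step exists, and $\Pr(B)\le Tw_i$. The configurations agree before $t$, so $h_i$ has the same probability $X$ of making a mistake at step $t$ in both. By One Change, $|D_t|,|D'_t|\le TX$. Now $X$ depends only on the labels before $t$, so it is independent of $B$, and by Averaging it has mean $\epsilon_{i,t}$. Therefore

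$$\big|\mathbb E[D_t\mid L_t=i]-A_{i,t}\big|\;\le\;2T\,\mathbb E[X\mathbf 1_B]\;\le\;2T^2w_i\,\epsilon_{i,t}.$$

Multiply by $w_i$ and sum over $i\le N$ and $t$. The remaining case $L_t=N+1$ contributes at most $pT$ in absolute value for each $t$, since $|D_t|\le T$. ∎

The main theorem of Ross and Bagnell now follows by substituting their parameters, with $N$ rounded up to an integer.

**Theorem 4.2** (Ross 2010, Theorem 4.1, with explicit constants). *SMILe with $\alpha=\frac{\sqrt3}{T^2\sqrt{\ln T}}$ and $N=\lceil 2T^2(\ln T)^{3/2}\rceil$ satisfies*

$$J(\tilde\pi^N)\le J(\pi^*)+T\tilde{\mathbb A}_1+\sqrt{\tfrac{12}{\ln T}}\;T\tilde\epsilon+1 .$$

*In particular, $J(\tilde\pi^N)\le J(\pi^*)+T(\tilde{\mathbb A}_1+\tilde\epsilon)+O(1)$.*

*Proof.* Since $|\tilde{\mathbb A}_1|\le T$, we have $\sum_{i\le N} w_iA_i=(1-p)\tilde{\mathbb A}_1\le\tilde{\mathbb A}_1+pT$. Since $w_i\le\alpha$, we have $\sum_{i\le N} w_i^2\epsilon_i\le\alpha\tilde\epsilon$. Theorem 4.1 gives

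$$J(\tilde\pi^N)-J(\pi^*)\le T\tilde{\mathbb A}_1+2\alpha T^3\tilde\epsilon+2pT^2 .$$

Here $2\alpha T^2=\sqrt{12/\ln T}$, and $p\le e^{-\alpha N}\le T^{-2\sqrt3}\le T^{-3}$, so $2pT^2\le1$. For the last claim, $\sqrt{12/\ln T}\le1$ for all but finitely many $T$, and $\tilde\epsilon\le1$. ∎

The theorem holds whatever the sign of $\tilde{\mathbb A}_1$, and the coefficient of $T\tilde\epsilon$ is below 5 for every $T\ge2$. Neither Averaging nor One Change uses the Markov property, so the proof also covers the partially observable systems discussed by Ross and Bagnell.

**Relation to Earlier Analyses.** The proof uses one telescoping sum and one union bound. It needs no binomial expansion, higher-order disadvantages, value functions or distances between state distributions. In expectation, the handovers with label $i$ add up to the performance difference identity for $\pi^{i-1}$ and $\pi^i$, and the remainder has the order that a per-iteration argument in the style of Achiam (2017) would give. The saving is that the labels realize all $N$ iterations together. The drift estimate becomes $\Pr(B)\le Tw_i$, and the lemma for removing the expert becomes $|D_t|\le T$.

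**Number of Iterations.** Theorem 4.1 does not require geometric weights. With $w_i=1/N$ and $N=2T^2$ we have $p=0$, and it gives

$$J(\tilde\pi^N)\le J(\pi^*)+T(\tilde{\mathbb A}_1+\tilde\epsilon).$$

This removes the additive constant from the bound and the logarithmic factor from the number of iterations. Intuitively, $T^2$ is the birthday threshold: about that many labels are needed to keep $T$ steps from sharing one. With fewer labels, ties can cause a large cost that the disadvantages do not detect.

**Theorem 4.3.** *Fix any weights $w_1,\dots,w_N$, and suppose $k=\lceil\sqrt N\rceil+1\le T$. There are a task, a policy class $\Pi$ and a run of Algorithm 2.1, in which each $h_i$ minimizes the classification error over $\Pi$, such that $\tilde{\mathbb A}_1=0$, $T\tilde\epsilon=k$ and $J(\tilde\pi^N)\ge J(\pi^*)+(T-k)/3$. (Proof in Supplementary Material)*

For a constant $K$, an excess cost of at most $K(T(\tilde{\mathbb A}_1+\tilde\epsilon)+1)$ on all tasks and classes therefore requires $T-k\le3K(k+1)$, that is, $N=\Omega(T^2)$. This lower bound concerns guarantees of this form with weights fixed in advance. As in the upper bound, the expert need not belong to $\Pi$.

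## 5 CONCLUSION

The bounds of Ross and Bagnell for supervised training, forward training and SMILe all follow from one sum, taken in backward, forward and random order respectively. For SMILe this gives a short proof of the full guarantee and explains why about $T^2$ iterations are needed. It would be interesting to know whether choosing the weights adaptively can reduce this number.

## SUPPLEMENTARY MATERIAL

*Proof of Theorem 4.3.* Let the actions be $0,1,\dots,N$, and let the state be the list of actions taken so far. A step costs 1 if this list contains some nonzero action twice, and 0 otherwise. The expert always plays 0, so $J(\pi^*)=0$. Let $h_i$ play $i$ during the first $k$ steps and 0 afterwards, and let $\Pi=\{h_1,\dots,h_N\}$. Every member of $\Pi$ has error $k/T$ under every $d_\pi$. Hence $h_i$ is a minimizer at iteration $i$, and $T\tilde\epsilon=k$.

The policy $\pi^{i-1}$ never plays $i$, and its action distribution depends only on the step number. Executing $h_i$ instead of $\pi^*$ at one step thus at most turns one 0 into an $i$ that appears nowhere else. This changes no cost, so every $A_{i,t}$ is 0.

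Under $\tilde\pi^N$, the first $k$ actions are independent and equal $j\in\{1,\dots,N\}$ with probability $q_j=w_j/(1-p)$. If $k>N$, some action must repeat. Otherwise we use Maclaurin's inequality (Hardy 1934): for nonnegative $q_1,\dots,q_N$ with sum 1, the $k$-th elementary symmetric polynomial satisfies $\sigma_k(q)\le\binom Nk N^{-k}$. Since $k(k-1)\ge N$, the probability of no repeat is

$$k!\,\sigma_k(q)\le\prod_{j=0}^{k-1}\Big(1-\frac jN\Big)\le e^{-k(k-1)/(2N)}\le e^{-1/2}<\frac23 .$$

After a repeat, each of the last $T-k$ steps costs 1. Hence $J(\tilde\pi^N)\ge(T-k)/3$. ∎
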